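# A Trichotomy for the Enforcement of Finite-State Constraints in Workflows with Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a workflow with loops and conditional branches, each step must be given to a user before the rest of the execution is known. The enforcement process existence problem asks whether this can always be done without violating the security policy. We classify this problem for every finite set of finite-state constraint types, used together with separation and binding of duty. Such a type requires each user's own actions between two release points to form a word of a regular language. The workflow is given as a finite graph, there are $n$ users, and the parameter $k$ counts arcs and constraints.

There are three cases. If the languages are closed under deleting letters, there is a kernel with at most $k^3$ users. Otherwise, if they satisfy a decidable weighting condition, the problem is fixed-parameter tractable, but it has no kernel of size $2^{o(k)}$ and no algorithm running in time $2^{2^{o(k)}}n^{O(1)}$. In the remaining case it can be solved in time $n^{2^{O(k)}}$, but not in time $f(k)n^{2^{o(k)}}$ for any function $f$. None of the lower bounds uses a complexity-theoretic assumption. Counting constraints, with an optional upper limit, realize all three cases. With separation and binding of duty alone, the problem belongs to the first case and is EXPTIME-complete.

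## 1. Introduction

A workflow management system must refuse requests that break a security policy. It must also avoid granting a request that will leave some later step without an eligible user. When every step is executed once, the question behind this task is the workflow satisfiability problem (WSP).

Wang and Li [19] showed that WSP is fixed-parameter tractable (FPT) in the number of steps for some basic constraints. Crampton, Gutin and Yeo [12] extended this to all *regular* constraints with an efficient eligibility test. These are the constraints that can be checked by looking at one user at a time.

Real processes repeat steps. Consider an insurance claim that is assessed and then reviewed, and that may be sent back for further assessment any number of times. The insurer may require that no assessor acts as a reviewer, or that anyone who works on the claim handles at least two of its documents. These rules may lapse when the claim is closed and later reopened. The system has to choose each assessor without knowing how many rounds will follow.

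Basin, Burri and Karjoth [1] model such processes using *release points*, at which a constraint forgets the past. They posed the *enforcement process existence problem* (EPEP) for separation and binding of duty, proved it NP-hard, and gave a doubly exponential decision procedure. Crampton et al. [12] left open the parameterized complexity of EPEP, and of workflows with loops in general. Later FPT results for release points [10, 11] concern acyclic workflows.

We settle the question for all regular constraints that can be checked with finite memory, in the presence of separation and binding of duty. Our contributions are as follows.

1. We characterize the finite sets of constraint types for which EPEP is FPT. The criterion, which we call *tameness*, can be decided by linear programming.
2. We characterize those for which EPEP has a polynomial kernel. They include the constraints of Basin et al., whose problem we also prove EXPTIME-complete.
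3. We determine the complexity for each kind of counting constraint. Without loops, all counting constraints admit the same single-exponential algorithm [12]. With loops they are single-exponential, doubly exponential or not FPT, depending on the two thresholds.
4. We prove all the lower bounds unconditionally, including those on kernel size.

Section 2 defines the problem and states the classification. Section 3 proves that tame constraints are FPT, and Section 4 gives an explicit bound for counting constraints. Section 5 deals with kernelization. Section 6 states the lower bounds, which are proved in the appendix. We discuss related and future work in Section 7.

## 2. The Enforcement Process Existence Problem

**Definition 2.1.** A *workflow* is a finite directed graph, possibly with loops and parallel arcs, with an initial vertex and a set of final vertices. Every vertex lies on a walk from the initial vertex to a final one. Each arc is either a *step* or a *release point*.

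A *history* is a walk from the initial vertex. It is a *run* if it ends at a final vertex, and an *occurrence* if its last arc is a step.

A task that can arise in several places is represented by several steps. Parallel branches are represented by their interleavings. This can make the graph exponentially larger than a diagram of the process, and our explicit bounds refer to the graph.

Let $S$ be the set of steps and $U$ the set of users. An *authorization policy* is a relation $A\subseteq S\times U$. The *profile* of a user is the set of steps for which that user is authorized.

Every constraint has its own set of release points. These cut each run into segments, called the *epochs* of the constraint.

**Definition 2.2.** A *binding constraint* has a scope $T\subseteq S$. It requires that, in each epoch, one user performs all the steps from $T$.

A *type* is a regular language $L$ containing the empty word $\varepsilon$. A *regular constraint* of type $L$ labels some of the steps with letters. The *record* of a user in an epoch is the word formed by the labels of the steps that the user performs in it. The constraint requires every record to belong to $L$.

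*Separation of duty* is the type $\mathtt a^*\cup\mathtt b^*$. A *specification* is a workflow together with a set of constraints.

**Definition 2.3.** A *monitor* is a function from occurrences to users. It is *valid* if it assigns only authorized users and satisfies all the constraints in every run.

Thus a monitor chooses a user knowing only the history so far. Let $\Gamma$ be a fixed finite set of types.

> **EPEP($\Gamma$)**
>
> *Input:* A specification, a set of users and an authorization policy. Each constraint is a binding constraint, a separation-of-duty constraint or a regular constraint with type in $\Gamma$.
>
> *Output:* Whether a valid monitor exists.

We write $n$ for the number of users and $k$ for the number of arcs plus the number of constraints. Implicit constants may depend on $\Gamma$, and running times are stated for $n\ge2$.

When the workflow is a path without release points, this is WSP with regular constraints in the sense of [12]. The problem of Basin et al. is EPEP($\emptyset$), for workflows given as deterministic finite automata.

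### 2.1 Constraint Types

A *weighting* assigns a rational number $\phi(\mathtt a)$ to each letter. It is extended to words by addition.

**Definition 2.4.** A type $L$ is *hereditary* if deleting letters from a word of $L$ always gives a word of $L$. It is *tame* if there is a weighting $\phi$ such that

1. $\phi$ is nonnegative and bounded on $L$, and
2. whenever $x\in L$, $\phi(x)=0$ and $xy\in L$, we have $y\in L$.

Informally, a user whose record is $x$ enjoys a privilege if some continuation $y$ is open to that user but not to a newcomer. Tameness says that every privilege has positive weight. We will see that only a bounded amount of weight is available in an epoch.

Every suffix-closed type is tame, using $\phi=0$. In particular, hereditary types are tame. Every finite type is tame, taking $\phi$ to be the length.

The *counting constraint* $(t_\ell,t_r)$ of [12] has type $\{\varepsilon\}\cup\{\mathtt a^i:t_\ell\le i\le t_r\}$. Since steps can now repeat, we write $t_r=\infty$ when there is no upper limit.

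| Requirement on each user in each epoch | Class |
|---|---|
| Separation of duty | hereditary |
| Counting, $t_\ell=1$ | hereditary |
| Counting, $2\le t_\ell\le t_r<\infty$ | tame, not hereditary |
| After $\mathtt a$, perform $\mathtt c$ before any $\mathtt b$ | tame, not hereditary |
| Alternate $\mathtt a$ and $\mathtt b$, starting with $\mathtt a$ | tame (weights $1,-1$), not hereditary |
| Counting, $t_\ell\ge2$ and $t_r=\infty$ | not tame |
| Whoever performs $\mathtt a$ also performs $\mathtt b$ | not tame |

In the last two rows, the only bounded weighting is zero, and it violates condition 2.

### 2.2 The Classification

**Theorem 2.5.** *For every finite set $\Gamma$ of types, EPEP($\Gamma$) is EXPTIME-complete, and exactly one of the following holds.*

1. *Every type in $\Gamma$ is hereditary. There is a kernel with at most $k^3$ users. The problem can be solved in time $2^{O(k^4)}n^{O(1)}$, but not in time $2^{o(k)}n^{O(1)}$.*
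2. *Every type is tame, but some type is not hereditary. The problem is FPT. It has no kernel of size $2^{o(k)}$ and cannot be solved in time $2^{2^{o(k)}}n^{O(1)}$.*
3. *Some type is not tame. The problem can be solved in time $n^{2^{O(k)}}$. It cannot be solved in time $f(k)n^{2^{o(k)}}$ for any function $f$, computable or not. In particular, it is not FPT.*

*Given automata for the types, it is decidable which case holds.*

The theorem combines Proposition 3.1 with Theorems 3.3, 5.1 and 6.1. Tameness is decidable by Lemma A.1, and being hereditary is an inclusion between regular languages.

In case 2 our general algorithm has a computable dependence on $k$, for which we give no explicit bound. Theorem 4.1 gives a doubly exponential bound when every type is hereditary or finite.

## 3. EPEP and Fixed-Parameter Tractability

### 3.1 Parameterized Complexity

A problem is FPT if one algorithm solves it in time $f(k)n^{O(1)}$ for a computable function $f$. A *kernel* is an equivalent instance, computed in polynomial time, whose size is bounded by a function of $k$. See [13] for background.

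### 3.2 The Enforcement Game

The *residual* of a word $x$ is $x^{-1}L=\{y:xy\in L\}$. A regular language has finitely many residuals.

The *state* of a user has one component for each constraint. For a regular constraint, it is the residual of the user's current record. For a binding constraint, it is a bit saying whether the user has acted in the scope during the current epoch. The set $Z$ of states has size $2^{O(k)}$. A *configuration* consists of a vertex and the states of all users.

The *environment* repeatedly chooses an arc leaving the current vertex. At a step, the *controller* chooses an authorized user. At a release point, the components of the released constraints are reset to $L$ or to $0$. The controller loses in any of the following situations:

- No user is authorized for the step.
- The step is in the scope of a binding constraint whose bit is held by another user.
- A residual not containing $\varepsilon$ is present when its constraint is released, or when a final vertex is reached.

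The controller wins if this never happens. Since every history extends to a run, winning strategies correspond to valid monitors.

**Proposition 3.1.** *EPEP($\Gamma$) can be solved in time $2^{O(kn)}$, and also in time $n^{2^{O(k)}}$.*

*Proof.* A finite safety game can be solved in time polynomial in its size. There are at most $(k+1)|Z|^n$ configurations. By symmetry, it is enough to record how many users have each profile and state. This leaves at most $(k+1)(n+1)^{2^k|Z|}$ configurations. ∎

A state $z$ *dominates* a state $z'$ if they have the same bits and each residual in $z$ contains the corresponding residual in $z'$. Applying the same step or release to both preserves domination. Moreover, $z$ passes every test that $z'$ passes.

The controller may therefore *degrade* a user, by pretending that the user has a dominated state. If it does not lose the imagined play, it does not lose the real one.

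### 3.3 Idle Users

A state is *idle* if all its bits are zero and each residual contains $\varepsilon$ and is contained in the type of its constraint. Otherwise it is *busy*. Two facts follow from the definition:

- The initial state dominates every idle state.
- A release changes an idle state into an idle state that dominates it.

**Lemma 3.2.** *Suppose that every type in $\Gamma$ is tame. There is a number $h=O(k^2)$, computable from $k$, such that under any valid monitor at most $h$ users are busy at any time.*

*Proof.* A binding constraint makes at most one user busy. Consider a regular constraint of type $L$, and scale its weighting $\phi$ to be integral.

Every prefix of a word of $L$ can be completed by a word of bounded length. So there is a constant $\kappa$ that bounds $|\phi|$ on all such prefixes and on all letters. Give a walk the total weight of its labels.

A closed walk that does not release the constraint has weight zero. Otherwise, repeating it would produce an epoch whose weight exceeds $n\kappa$ in absolute value, although that weight is the sum of the weights of $n$ records. By deleting cycles, we see that every walk without a release has weight at most $k\kappa$.

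At any time, at most $k$ users have a record outside $L$. Indeed, the environment can reach a final vertex within $k$ arcs, and each of these users must act on the way. Each of their records has weight at least $-\kappa$.

The remaining records therefore have total weight at most $2k\kappa$, so at most $2k\kappa$ of them have positive weight. All the others have weight zero, and by tameness their residuals are contained in $L$. Summing over the constraints gives the result. ∎

### 3.4 Reducing EPEP to a Problem about Closed Walks

We derive fixed-parameter tractability from the decidability of a question that is of interest in itself.

> **Hiring($\Gamma$)**
>
> *Input:* An instance of EPEP($\Gamma$) with user set $U_0$, and a set $\Pi$ of profiles.
>
> *Output:* Whether adding finitely many users with profiles in $\Pi$ can produce a yes-instance.

**Theorem 3.3.** *If every type in $\Gamma$ is tame, then Hiring($\Gamma$) is decidable and EPEP($\Gamma$) is FPT.*

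We may assume that plays are infinite, by adding to each sink a loop that releases nothing.

A *token* is a pair consisting of a profile in $\Pi$ and a state. The *reserve game* is the enforcement game with finitely many tokens as additional users, and with two changes:

- Before an idle token performs a step, the controller may replace its state by any idle state that it dominates.
- The controller loses if more than $h$ tokens are busy after a move.

A *position* consists of the vertex, the states of the users in $U_0$, and the multiset of busy tokens. The multiset of idle tokens is the *reserve*. There are finitely many positions.

A move leads from one position to another and may release some constraints. It *borrows* at most one token, which we record with the state it had in the reserve. It *returns* the tokens that acted or were busy and are now idle, which we record with their new states.

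Idle tokens that do not act never cause a loss. So there are finitely many possible moves, and the availability of a move depends on the reserve only through the presence of the borrowed token.

Say that a reserve $X$ *dominates* a reserve $Y$ if the tokens of $Y$ can be matched to distinct tokens of $X$ with the same profiles and dominating states. The two facts in Section 3.3 give the following.

> (∗) Suppose that $X$ dominates the multiset union $Y_1+Y_2$, and some move changes $Y_1$ into $Y_1'$. Then the move can be copied using $X$, reaching the same position and returning the same tokens. The resulting reserve dominates $Y_1'+Y_2$.

Call a position *good* if the controller wins from it with some reserve.

**Lemma 3.4.** *The answer to Hiring is yes if and only if the initial position is good.*

*Proof.* Given a valid monitor, regard the hired users as tokens. By Lemma 3.2, the monitor wins the reserve game.

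Conversely, hire one user for each token in a winning reserve. The true state of that user dominates the state of the token initially and throughout the play. So the winning strategy gives a valid monitor. ∎

A *restriction* allows the environment a nonempty subset of its arcs at each position. It is *pure* if every subset has one element. The next argument is adapted from the theory of energy games [4, 7].

**Lemma 3.5.** *The initial position is good if and only if it is good under every pure restriction.*

*Proof.* Necessity is clear. For sufficiency, we show that the initial position is good under every restriction, by induction on the total number of allowed arcs.

Suppose that some position $v$ has at least two allowed arcs. Split them into two nonempty sets, obtaining restrictions 1 and 2. By induction, the controller has a winning strategy and a reserve for each.

If the second strategy never reaches $v$, it also wins before the split. Otherwise $v$ is good under restriction 2, with some reserve $Y_2$. Let $Y_1$ be a winning reserve for the initial position under restriction 1.

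The controller starts with $Y_1+Y_2$ and maintains two imagined plays. The first starts at the initial position under restriction 1, and the second starts at $v$ under restriction 2. It begins by following the first. Whenever the real play is at $v$, it resumes the imagined play that allows the arc just chosen, leaving the other suspended at $v$.

By (∗), the real reserve always dominates the union of the imagined reserves. Hence every imagined move can be copied, and the controller never loses. ∎

Under a pure restriction, the non-losing moves form a finite directed graph in which the controller alone chooses a walk.

Consider a nonempty closed walk, and let $J$ be the set of regular constraints released on it. The *class* of a token consists of its profile and its residuals outside $J$. The walk is *balanced* if, for every class, it borrows as many tokens as it returns.

**Lemma 3.6.** *Under a pure restriction, the initial position is good if and only if a balanced closed walk can be reached from it.*

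*Proof.* In a winning play the total number of tokens is fixed. So the same position and reserve occur twice. The releases between these two moments do not change the class of any token in the reserve. The closed walk between them is therefore balanced.

Conversely, take a balanced closed walk $\omega$ and a path to it. Let $B$ be the multiset of tokens borrowed on $\omega$, with their components in $J$ reset to the initial values. This multiset dominates the borrowed tokens.

Start with the tokens borrowed on the path and two copies of $B$. By (∗), the controller can follow the path and then traverse $\omega$ using one copy. It sets aside the tokens returned during that traversal, and traverses $\omega$ again using the other copy.

During the second traversal every constraint in $J$ is released. Since $\omega$ is balanced, the tokens set aside now form a copy of $B$. The controller can therefore alternate forever. ∎

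*Proof of Theorem 3.3.* There are finitely many pure restrictions. For each of them, fix a reachable position and a set $J$. The nonempty closed walks at that position that release exactly the regular constraints in $J$ form a regular language over the moves.

By Parikh's theorem [16], the vectors counting the moves in these walks form a computable semilinear set. Balance is a system of linear equations on such a vector, so we can decide whether a balanced walk exists. Lemmas 3.4–3.6 now decide Hiring.

Next, fix a specification, and describe a set of users by the vector that counts each profile. Let $K$ be the set of vectors of yes-instances. It is upward closed, because additional users can be left unused.

We compute a finite set $B\subseteq K$ whose upward closure is $K$, by the method of Valk and Jantzen [18]. Start with $B=\emptyset$. The complement of the upward closure of $B$ is a computable finite union of sets $\{x:x\le v\}$, where the entries of $v$ lie in $\mathbb N\cup\{\infty\}$. Whether such a set meets $K$ is an instance of Hiring.

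If none of these sets meets $K$, we stop. Otherwise we enumerate vectors until Proposition 3.1 finds a member of $K$ outside the upward closure of $B$, add it to $B$, and repeat. The process ends by Dickson's lemma, which says that every infinite sequence in $\mathbb N^d$ has a term that is at least as large as an earlier term.

Up to renaming, there are finitely many specifications with parameter $k$. So the time needed to find $B$ is bounded by a computable function of $k$. It remains to count the profiles in the input and compare the result with $B$. ∎

## 4. Counting Constraints

Every tame counting constraint is hereditary or finite. For these types we can nearly match the lower bound in case 2 of Theorem 2.5.

**Theorem 4.1.** *If every type in $\Gamma$ is hereditary or finite, then EPEP($\Gamma$) can be solved in time $2^{2^{O(k^2)}}n^{O(1)}$.*

*Proof.* We show that a yes-instance needs only $2^{2^{O(k^2)}}$ users of each profile. After deleting the rest, we apply the second bound in Proposition 3.1.

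Call a user *engaged* if the user holds a binding bit or has a nonempty record for a non-hereditary constraint. Such a constraint has finite type, so being engaged is a property of the user's state.

In a yes-instance, no labeled step of a constraint of finite type occurs twice in one epoch. Otherwise it could be repeated until some record was too long. Hence at most $h=k^2$ users are engaged at any time.

For a hereditary constraint, a user's residual can only shrink between releases. In this proof the controller degrades only such residuals. We consider only configurations that arise from non-losing moves and these degradations, so the bound $h$ continues to apply.

**Claim.** There are numbers $d_0\le d_1\le\cdots$, with $d_{-1}=1$ and $d_j\le(d_{j-1}+2)^{2^{O(k)}}$, that have the following property. Let $J$ be a set of $j$ hereditary constraints. From every winning configuration, the controller has a winning strategy that employs at most $d_j$ different users before a hereditary constraint outside $J$ is released.

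We use induction on $j$. Once a hereditary constraint outside $J$ is released, any winning continuation will do. Until then, divide the play into *phases*. A phase ends as soon as every member of $J$ has been released during it, or after one move if $J$ is empty.

If $J$ is empty, the controller makes any move that keeps the configuration winning. Otherwise it follows the strategy for the set of members of $J$ released so far in the phase, restarting whenever this set grows. In either case a phase employs at most $e=\max(1,j)\,d_{j-1}$ users.

At the end of a phase, the *core* consists of the users who are engaged or were employed in that phase. It has size at most $h+e$.

The *outer part* of a state is its list of residuals for hereditary constraints outside $J$. For a user outside the core, all other components have their initial values. The controller now degrades the outer parts of non-core users as far as possible while keeping the configuration winning. It continues from this imagined configuration.

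The *signature* of a phase end consists of the vertex and the multiset of profiles and states in the core. The number of signatures is at most
$$Q=(k+1)(h+e+1)^{2^k|Z|}.$$

We show that two phase ends with the same signature have the same outer part for every user. Let the earlier and later cores be $K$ and $K'$. Let the outer parts after degrading be $o_u$ and $o'_u$, so that $o_u\supseteq o'_u$ componentwise. Choose a bijection $\pi:K'\to K$ that preserves profile and state.

Starting from $u\notin K$, apply $\pi$ until reaching a user $u^*\notin K'$. This terminates because $\pi$ is injective and $u$ is not in its range. The map $u\mapsto u^*$ is a profile-preserving bijection from $U\setminus K$ to $U\setminus K'$. Along the chain we have
$$o_u\supseteq o'_u=o_{\pi(u)}\supseteq\cdots\supseteq o'_{u^*}.$$

Up to renaming users, the later configuration is therefore obtained from the earlier one by degrading non-core outer parts. It is winning, and the earlier degradation could not be extended, so $o_u=o'_{u^*}$. The two multisets of outer parts are thus equal. Since outer parts only shrink, none has changed.

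It follows that the assignment of outer parts to users takes at most $Q$ values at phase ends. Each value divides the users into at most $2^k|Z|$ groups, according to profile and outer part.

During the next phase, the non-core members of a group who have not yet been employed in that phase are interchangeable. We let the controller choose the first of them in a fixed order of the users. That user is among the first $h+2e$ members of the group.

Every core user was employed earlier or was engaged at the very start. Allowing $e$ users for the first phase, we may take
$$d_j=h+e+Q\,2^k|Z|\,(h+2e).$$
This proves the claim.

Finally, let $J$ contain all the hereditary constraints. Since $|J|\le k$, every play employs at most $d=2^{2^{O(k^2)}}$ users. Unused users with the same profile are interchangeable, so the first $d$ users of each profile suffice. ∎

## 5. Kernelization

Crampton et al. [12] use a matching between steps and users to reduce WSP with equality and inequality constraints to one user per step. With loops there are infinitely many occurrences, and a single step may need many users. We first group the occurrences into polynomially many teams, each of which could safely be given to one user.

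**Theorem 5.1.** *If every type in $\Gamma$ is hereditary, then in polynomial time we can delete all but at most $k^3$ users without changing the answer. Consequently, EPEP($\Gamma$) can be solved in time $2^{O(k^4)}n^{O(1)}$.*

### 5.1 Threads and Teams

Let there be $c_1$ binding constraints and $c_2$ regular constraints. Two occurrences are *tied* by a binding constraint if one is a prefix of the other, both end in its scope, and it is not released between them.

The connected components of the graph of ties are *threads*. A monitor satisfies the binding constraints exactly when it is constant on each thread.

For an occurrence $p$, let $K(p)$ be the set of occurrences reachable from $p$ by ties among extensions of $p$. The set $\{w:pw\in K(p)\}$ depends only on the last step $s$ of $p$. Let $B_s$ be the set of users authorized for the last step of every member of $K(p)$.

Tied occurrences are comparable in the prefix order. By induction along a path of ties, a shortest member $p$ of a thread is a prefix of all its members. The thread is therefore $K(p)$. We call $p$ its *root*, and the last step of $p$ its *kind*.

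The sets $B_s$ can be computed in polynomial time. Keep on a stack the part of a history that begins with the last step of $p$. Following a tie means pushing or popping arcs, from one step in the scope to another, without passing a release or removing the bottom symbol. This is a pushdown system of polynomial size. Its reachable pairs of control state and top symbol can be found in polynomial time [2].

A thread *crosses* a history $p$ if it contains both a proper prefix of $p$ and an extension of $p$, possibly $p$ itself.

At most $c_1$ threads cross $p$. Indeed, each contains a tie from a proper prefix of $p$ to an extension of $p$. If two such ties come from the same constraint, their shorter ends are equal or tied to each other.

We color the threads in order of root length. A thread with root $p$ avoids the colors of the following threads:

- those that cross $p$;
- for each regular constraint, those that cross the longest prefix of $p$ ending in a release of that constraint, if there is such a prefix.

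All these threads have shorter roots. Hence $\chi=c_1(c_2+1)+1\le k^2$ colors suffice. A *team* is the set of all threads with a given kind and color. The coloring is used only in the analysis.

**Lemma 5.2.** *Suppose that all types are hereditary and a valid monitor $\mu$ exists. Then a user who performs exactly the occurrences in one team violates no regular constraint.*

*Proof.* Fix a run and an epoch $I$ of a constraint of type $L$. Let $\theta_1,\dots,\theta_m$ be the threads of the team that have members in $I$. Their roots $p_1,\dots,p_m$ are prefixes of the run, which we list in increasing order. Let $v_i$ be the word of labels contributed by $\theta_i$ in $I$.

If $m\le1$, the team's record is empty or is a subsequence of a record under $\mu$. So assume that $m\ge2$.

By the coloring, $\theta_i$ does not cross $p_{i+1}$. All its members on the run therefore precede $p_{i+1}$. It follows that the team's record is $v_1\cdots v_m$, and that $p_2,\dots,p_m$ lie in $I$.

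The root $p_1$ also lies in $I$. Otherwise $\theta_1$ would cross the release that begins $I$, and $\theta_2$ would have avoided its color.

Write $p_{i+1}=p_iw_i$ for $i<m$, and write the run as $p_mw_m$. For $i<m$, the walk $w_i$ is closed, ends with the common kind $s$, and does not release the constraint. For a sequence $\alpha=i_1\cdots i_r$ over $\{1,\dots,m-1\}$, put
$$p(\alpha)=p_1w_{i_1}\cdots w_{i_r}.$$
This is an occurrence ending in $s$.

There are a user $u$ and a sequence $\alpha_0$ such that every extension of $\alpha_0$ has an extension $\alpha$ with $\mu(p(\alpha))=u$. If not, we could pass to successive extensions that exclude the users one at a time, until none remained.

We can therefore choose $\alpha_1,\dots,\alpha_m$ such that $\alpha_{i+1}$ extends $\alpha_i\,i$ and $\mu(p(\alpha_i))=u$ for every $i$.

Consider the run $p(\alpha_m)w_m$. The monitor gives $u$ all of $K(p(\alpha_i))$, which is a translate of $\theta_i$. Hence $u$ performs a copy of each $v_i$. These copies appear in order, in disjoint parts of a single epoch.

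So $v_1\cdots v_m$ is a subsequence of a word of $L$. As $L$ is hereditary, $v_1\cdots v_m\in L$. ∎

### 5.2 The Kernel

*Proof of Theorem 5.1.* Form a bipartite graph between the pairs $(s,\lambda)\in S\times\{1,\dots,\chi\}$ and the users, joining $(s,\lambda)$ to every member of $B_s$. Find a maximum matching and keep only the matched users. There are at most $k^3$ of them.

Deleting users cannot turn a no-instance into a yes-instance. So suppose that the original instance has a valid monitor $\mu$.

Let $X$ be the set of pairs reachable by alternating paths from unmatched pairs, and let $N(X)$ be their neighborhood. Because the matching is maximum, every user in $N(X)$ is matched to a pair in $X$. Every pair outside $X$ is matched to a user outside $N(X)$.

For a team whose kind and color form a pair in $X$, retain the assignments made by $\mu$. These use only members of $N(X)$. Give each other team to the user matched with its pair.

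The new monitor is authorized and is constant on threads. The records of users in $N(X)$ are subsequences of their records under $\mu$. The records of all other users are acceptable by Lemma 5.2. So the monitor is valid.

The running time follows from the first bound in Proposition 3.1. ∎

## 6. Lower Bounds

The following result shows that neither tractable class can be enlarged. Its proof is in the appendix.

**Theorem 6.1.** *Let $\Gamma$ be a finite set of types.*

1. *EPEP($\Gamma$) is EXPTIME-hard, even with four users, and cannot be solved in time $2^{o(k)}n^{O(1)}$.*
2. *If some type is not hereditary, then EPEP($\Gamma$) cannot be solved in time $2^{2^{o(k)}}n^{O(1)}$ and has no kernel of size $2^{o(k)}$.*
3. *If some type is not tame, then EPEP($\Gamma$) cannot be solved in time $f(k)n^{2^{o(k)}}$ for any function $f$. Moreover, Hiring($\Gamma$) is undecidable.*

For any fixed specification and any $\Gamma$, Dickson's lemma shows that the yes-instances are described by finitely many minimal vectors of profile counts. Each fixed specification therefore has a linear-time algorithm. Part 3 says that, for types that are not tame, these algorithms cannot be combined into one with a fixed polynomial degree.

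## 7. Concluding Remarks

For finite-state regular constraints, together with separation and binding of duty, two properties of the types determine what is possible in workflows with loops. Polynomial kernels exist exactly for hereditary types. Fixed-parameter algorithms exist exactly for tame types, and the same condition determines whether Hiring is decidable. A policy designer can test both properties without knowing the workflow or the users.

### 7.1 Related Work

The closest work is that of Basin et al. [1] and Crampton et al. [12], described in the introduction. Burri and Karjoth [5] apply release points to cardinality constraints.

Crampton, Gutin and Watrigant [11] give FPT algorithms for user-independent constraints with release points, and Crampton, Gutin and Majumdar [10] extend them to costs. Their workflows are acyclic, and each run may have its own plan. A monitor, in contrast, must make the same choices on runs with a common history.

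Gutin, Kratsch and Wahlström [14] classify kernelization for regular constraints in ordinary WSP, assuming that the polynomial hierarchy does not collapse. Their basic obstruction lets one step copy the user of either of two others. Our choice gadget in the appendix plays the same role.

Several techniques come from verification and complexity theory. Besides the sources credited in Section 3, the induction over sets of releases in Section 4 resembles the analysis of faulty channel machines in [3]. The tableau game in the appendix is the standard one from the theory of alternation [6]. Repeating a computation until losses have stopped is an idea from lossy counter machines [15].

The distinction between uniform and non-uniform fixed-parameter tractability is due to Downey and Fellows [13]. It also arises for parameterized halting problems [8].

### 7.2 Future Work

We do not know the optimal dependence on $k$ for arbitrary tame types. Types in which users can remove restrictions by their own actions may be harder than those covered by Theorem 4.1.

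It would also be useful to extend the classification to the user-independent constraints of [9] and the organizational hierarchies of [12].

## Appendix A. Proofs of Theorems

We prove Theorem 6.1 by translating small programs into workflows. First we describe what a type that is not tame provides. Its *automaton* is its minimal deterministic automaton, with the dead state removed.

**Lemma A.1.** *Tameness is decidable. If $L$ is not tame, there are words $x_1,\dots,x_t\in L$, a word $y\notin L$ with $x_1y\in L$, and two lists $\mathcal C,\mathcal C'$ of cycles in its automaton, with the following property. The concatenation $W$ of $x_1,\dots,x_t$ and the words on $\mathcal C$ contains each letter exactly as often as the words on $\mathcal C'$ do in total.*

*Proof.* A weighting is bounded on $L$ if and only if it vanishes on every simple cycle of the automaton. In that case, deleting cycles from an accepting walk changes neither its weight nor its last state.

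Let $X$ be the finite set of words read along simple accepting paths. Then $L$ is tame if and only if the following finite system has a solution:

- $\phi=0$ on every simple cycle;
- $\phi(x)\ge0$ for every $x\in X$;
- $\phi(x)>0$ for every $x\in X$ with $x^{-1}L\not\subseteq L$.

This is decidable by linear programming.

Suppose that there is no solution. By Motzkin's transposition theorem [17], some rational combination of the left-hand sides is identically zero, with nonnegative coefficients on the inequalities and a positive coefficient on some strict inequality.

Clear denominators, and let $x_1$ be the word of that strict inequality. List the words of $X$ with their multiplicities. Put the cycles with positive coefficients in $\mathcal C$, and those with negative coefficients in $\mathcal C'$. ∎

### A.1 Programs

A *program* is a finite flowchart, played by the controller and the environment. It has Boolean variables, initially zero. There are three levels of instructions.

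1. Set a variable to a constant; let the controller guess a variable; let the environment choose one of two successors; branch on a variable; or *lose*.
2. The program also has a nonempty finite *pool* $P$, some fixed subsets of $P$, and some *black lists*, initially empty. It may let the controller pick a current element $u\in P$, add $u$ to a list, or clear a list. It may *require* that $u$ belongs to a fixed subset, or that $u$ is not on a black list.
3. The program also has *white lists*. These are updated in the same way, but the available requirement is that $u$ is on the list.

A failed requirement loses. The controller wins all infinite plays.

**Lemma A.2.** *A program of size $\ell$ can be translated in polynomial time into an instance of EPEP($\Gamma$) with $k=O(\ell)$, which is a yes-instance exactly when the controller wins the program. This is possible:*

- *at level 1 for every $\Gamma$, using four users;*
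- *at level 2 if some type is not hereditary, using $|P|+4$ users;*
- *at level 3 if some type is not tame, using $O(|P|)$ users.*

*The specification does not depend on $P$ or on the contents of its fixed subsets.*

*Proof.* The users are $\mathsf0,\mathsf1,\bot,\top$ and the members of $P$. Further users for level 3 are described below. Steps are authorized for everyone unless we say otherwise.

**Registers.** A *register* $\rho$ is a binding constraint. To *load* it from a set $B$, use one of its release points followed by a step in its scope authorized exactly for $B$. The user chosen is its *value*.

Until the next load, every step in its scope must be performed by that user. We say that $\rho$ performs these steps. To perform a word is to perform a sequence of new steps with those labels, in the regular constraint being discussed.

To *test* $\rho\ne\rho'$, use a new separation-of-duty constraint. Let $\rho$ perform $\mathtt a$, let $\rho'$ perform $\mathtt b$, and then release the constraint.

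**Choice.** If a type $L$ is not hereditary, there are words $w,w'$ and a letter $\mathtt a$ such that $w\mathtt aw'\in L$ and $ww'\notin L$. Let $\rho_1,\rho_2$ be registers with different values.

To *choose* $\rho\in\{\rho_1,\rho_2\}$, load $\rho$ and an auxiliary register $\rho'$ from all users, and test $\rho\ne\rho'$. Then use a new constraint of type $L$ as follows:

1. Each of $\rho,\rho'$ performs $w$.
2. Each of $\rho_1,\rho_2$ performs $\mathtt a$.
3. Each of $\rho,\rho'$ performs $w'$, and the constraint is released.

If the value of $\rho$ is neither of the two given values, its record is $ww'$, which is forbidden. Either given value is possible, by loading the other into $\rho'$.

**The workflow.** Each Boolean variable is a register with value $\mathsf0$ or $\mathsf1$. The current element $u$ is another register. There is also a *flag* register $f$, with value $\bot$ or $\top$.

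An initial path loads $f$ from $\{\bot\}$, loads the variables from $\{\mathsf0\}$, loads $u$ from $P$ if there is a pool, and opens the white lists as described below. Each reachable instruction is replaced by a gadget. From the start of every gadget, an arc that releases nothing leads to a common *exit path*. This path closes the white lists and ends at the only final vertex.

Assignments, guesses and picks are loads. A choice by the environment is a pair of arcs that release nothing.

To branch on a variable $v$, provide one outgoing path for each $\mathsf b\in\{\mathsf0,\mathsf1\}$. Using a register $g$, this path does the following:
$$
\begin{aligned}
&\text{load }g\text{ from }\{\bot,\top,\mathsf b\};\quad \text{test }g\ne f;\quad \text{test }g\ne v;\\
&\text{load }f\text{ from }\{\bot,\top\};\quad \text{test }f\ne g.
\end{aligned}
$$
If $f=\bot$ and $v=\mathsf b$, then $g=\top$ and the new value $f=\bot$ are forced. In every other case the controller can obtain $f=\top$: it takes $g=\bot$ if $f=\top$, and $g=\mathsf b$ otherwise. Thus the flag can be raised exactly when the environment has taken a wrong branch.

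For *lose*, load $g$ from $\{\bot\}$, test $g\ne f$, and go to the exit. This is possible only when $f=\top$.

At a requirement, the environment may proceed to the next instruction or enter an *audit*. The audit chooses $g\in\{u,f\}$ and has $g$ perform a step authorized exactly for $P\cup\{\top\}$. So $g=u$ is forced when $f=\bot$, while $g=\top$ is available when $f=\top$. The audit then makes one of the checks below and goes to the exit.

**Fixed subsets.** To check membership of $B\subseteq P$, let $g$ perform a step authorized exactly for $B\cup\{\top\}$.

**Black lists.** A black list is a separation-of-duty constraint. Adding $u$ makes $u$ perform $\mathtt a$, and clearing the list releases the constraint. In the audit, $g$ performs $\mathtt b$. This succeeds exactly when $g$ is not on the list, and $\top$ is never on it.

**White lists.** A white list is a constraint of a type $L$ that is not tame. Take the words and cycles from Lemma A.1. Add $t|P|$ users called *spares*.

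For each arc of each cycle in $\mathcal C$ and $\mathcal C'$, counted with multiplicity, create a *post* at the tail state of that arc. Add one *dummy* user for each post.

To *open* the list, $\top$ performs $x_1$, and each dummy performs a word leading to the state of its post. To *close* the list, provide for each post a fixed word leading from its state to acceptance. The opening steps are authorized only for the users just named, and the closing steps only for dummies. Clearing the list consists of closing, releasing and opening.

To add $u$, process the letters of $W$ in order. For each letter, load a register $g'$ from the dummies and spares, choose $g\in\{u,g'\}$, and let $g$ perform the letter. The controller has two ways to complete this gadget.

- If $u$ is not yet on the list, $u$ performs $x_1$. Spares unused in the current epoch perform $x_2,\dots,x_t$. The dummies at the posts of $\mathcal C$ each perform the letter of their arc.
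- If $u$ is already on the list, match the letters of $W$ with the arcs of $\mathcal C'$. Each letter is performed by the dummy at the corresponding post.

In both cases, the dummies that act advance by one arc around their cycles. Every post is again occupied, so the list can later be closed. The first option is used at most $|P|$ times per epoch, so there are enough spares.

In the audit, $g$ performs $y$. With the strategy just described, $\top$ and every listed user then have record $x_1y\in L$. Under any strategy, a member of $P$ who is not on the list would have record $y\notin L$.

**Correctness.** Suppose that the controller wins the program. It follows its winning strategy as long as the environment takes the correct branches. During this time it never reaches *lose*, and it passes every audit with $g=u$.

After a wrong branch, it keeps $f=\top$ forever and makes arbitrary guesses and picks. It continues to handle the white lists as above, and passes every audit with $g=\top$. So it wins the enforcement game.

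Conversely, suppose that it wins the enforcement game. Let the environment take correct branches and skip all audits. Then $f=\bot$ throughout, and the loaded values define a strategy for the program. This strategy never reaches *lose*, because that gadget cannot be completed. No requirement fails, because the environment could otherwise enter its audit and win.

Each instruction, variable and list contributes a constant number of arcs and constraints. ∎

### A.2 Simulating Turing Machines

We use deterministic one-tape machines started on a blank, one-way infinite tape. We normalize them to halt only in a fixed state while reading a blank in cell $0$, and we regard the halting configuration as repeating forever.

**Lemma A.3.** *There is a constant $C$, depending only on $\Gamma$, with the following property. Given a machine $M$ and integers $\beta\ge0$ and $m\ge1$, put $D=2^\beta$. We can construct the following instances, with $k\le C\beta+|M|^C$, in time polynomial in $|M|$, $\beta$ and their number of users.*

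1. *For every $\Gamma$: an instance with four users that is a yes-instance exactly when $M$ halts within $2^\beta-1$ steps.*
2. *If some type is not hereditary: an instance with $D+4$ users that is a yes-instance exactly when $M$ halts within $2^D-1$ steps.*
3. *If some type is not tame: an instance with at most $CDm$ users, whose specification does not depend on $m$. It is a yes-instance if $M$ halts within $(m+1)^D-1$ steps, and a no-instance if $M$ never halts.*

*Proof.* Let $\tau(t,i)$ be the content of cell $i$ at time $t$, including the state if the head is there. Put $\tau(t,-1)=\#$. A fixed local rule $\delta$ gives
$$\tau(t,i)=\delta\bigl(\tau(t-1,i-1),\tau(t-1,i),\tau(t-1,i+1)\bigr).$$

Suppose that counters $t,i$ with range $\{0,\dots,N\}$ are available. The program repeats the following round forever. It maintains a claim $\tau(t,i)=\sigma$, with $\sigma$ stored in Boolean variables.

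1. Set $t=N$ and $i=0$, and let $\sigma$ be the halting content.
2. If $t=0$, lose if the claim is false, and otherwise end the round. This test depends only on $\sigma$ and on whether $i=0$.
3. The controller guesses $\sigma_{-1},\sigma_0,\sigma_1$, and loses unless $\delta(\sigma_{-1},\sigma_0,\sigma_1)=\sigma$. The environment chooses $e\in\{-1,0,1\}$. Set $\sigma=\sigma_e$ and decrement $t$.
4. If $i=0$ and $e=-1$, lose unless $\sigma=\#$, and otherwise end the round. In all other cases, add $e$ to $i$ and return to line 2.

There is no overflow, because $t+i\le N$. If $M$ halts within $N$ steps, the controller survives by telling the truth. Otherwise the initial claim is false. The environment can then always select a false claim, and it wins within the round.

The program has $|M|^{O(1)}$ instructions apart from a constant number of counter operations. For part 1, use binary counters with $\beta$ variables each.

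**Counters made of users.** For part 3, let $P$ consist of groups $P_0,\dots,P_{D-1}$ of size $m$. For each bit of the group index, use two fixed subsets to distinguish its values. Membership of a group whose index is stored in variables can then be required using $O(\beta)$ instructions.

A *tag* is a pair of bits, one for each counter. There are two banks of four white lists, with one list for each tag. A variable indicates the current bank. A user is *alive*, with a given tag, if the user is on that tag's list in the current bank.

A *sweep* clears the other bank and a black list $X$. It then goes through $\alpha=0,\dots,D-1$. For each $\alpha$, it executes the following at least once, and as often as the controller wishes:

1. Pick $u$, and require $u\in P_\alpha$.
2. Require $u\notin X$, and add $u$ to $X$.
3. Guess a tag, and require $u$ to be on its list in the current bank.
4. Compute a new tag, and add $u$ to its list in the other bank.

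Finally, the banks are exchanged. The program begins with one sweep that omits the white-list requirement and assigns tag $(0,0)$.

Unless the controller loses, every sweep is finite because of $X$, and every group retains a living user. After the first sweep, the set of living users cannot grow. It shrinks whenever a sweep fails to pick all of them. We call a sweep *complete* if it picks them all.

Let $m_\alpha$ be the number of living users in $P_\alpha$. Digit $\alpha$ of a counter is the number of these users whose corresponding bit is $1$. The digit has radix $m_\alpha+1$, and digit $0$ is least significant. The maximum value is therefore
$$N=\prod_\alpha(m_\alpha+1)-1.$$

A complete sweep can set a counter to $0$ or $N$ by writing constant bits. It can test for zero by recording whether it sees a $1$.

To decrement, a sweep begins with a pending borrow. While the borrow is pending, it examines the first user picked in each group.

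- If that user's bit is $1$, it changes the bit to $0$, cancels the borrow, and leaves all later bits unchanged.
- Otherwise, the controller loses unless every user picked in this group has bit $0$. All these bits become $1$, and the borrow remains pending.

The controller can always complete this sweep, by picking first a user with bit $1$ when one exists. Every complete, non-losing sweep of this kind decrements the counter modulo $N+1$. Incrementing is symmetric. Each operation needs $O(\beta+1)$ instructions.

If $M$ halts within $(m+1)^D-1$ steps, the controller keeps everyone alive and wins.

Suppose that $M$ never halts. Let the environment choose a claim that is false for the current counter values whenever it can. In an infinite play, the set of living users would eventually be constant. From then on, all sweeps would be complete and both counters exact. The current round would end, since $t$ decreases, and the controller would lose the next round. So the controller cannot win. This proves part 3.

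For part 2, take $m=1$. Every sweep is now complete, because it picks at least one user from each group. Each user is thus on exactly one list in the current bank. Requiring membership of one list is equivalent to requiring absence from the other three, so black lists suffice.

In each case, Lemma A.2 gives the instance. ∎

### A.3 Proof of Theorem 6.1

Given $M$ and $\beta$ in unary, it is EXPTIME-complete to decide whether $M$ halts within $2^\beta-1$ steps. Lemma A.3(1) therefore gives EXPTIME-hardness.

For the running-time bounds, suppose that an algorithm $\mathcal A$ achieves the bound in question. We construct machines $M_\beta$ that write $\beta$ in binary and then run one fixed program. By the recursion theorem, this program can compute the description of $M_\beta$, and hence the instances of Lemma A.3 for $M_\beta$ itself.

The description has size $(\log\beta)^{O(1)}$. So these instances have $k\le2C\beta$ for large $\beta$. Simulating $\mathcal A$ on one tape costs only a polynomial overhead.

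**Parts 1 and 2.** The machine $M_\beta$ builds its instance and runs $\mathcal A$. It halts if the answer is no, and loops forever otherwise.

If it halts, it does so within $2^{o(\beta)}$ steps in part 1, and within $2^{2^{o(\beta)}}2^{O(\beta)}$ steps in part 2. For large $\beta$, these are below the corresponding thresholds in Lemma A.3. Its instance is therefore a yes-instance exactly when $\mathcal A$ answers no, a contradiction.

A kernel of size $2^{o(k)}$, followed by the first algorithm of Proposition 3.1, would run in time $2^{2^{o(k)}}n^{O(1)}$. So no such kernel exists in part 2.

**Part 3.** Let $\beta$ be even and $D=2^\beta$. For $m=1,2,\dots$, the machine $M_\beta$ builds its instance $I_m$ and runs $\mathcal A$ for at most $(m+1)^{2\sqrt D}$ steps. It halts as soon as $\mathcal A$ answers no within this allowance.

The total time up to the end of stage $m$ is $(m+1)^{O(\sqrt D)}$, where the implicit constant does not depend on $\beta$ or $m$. Fix $\beta$ large enough that, for every $m\ge1$:

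- this total is at most $(m+1)^D-1$; and
- $\mathcal A$ takes at most $f(k)(m+1)^{\sqrt D}$ steps on $I_m$.

The second condition can be met because $n\le(m+1)^{O(\beta)}$ and the exponent of $n$ is $2^{o(\beta)}$.

If $M_\beta$ halts at stage $m$, then $I_m$ is a yes-instance by Lemma A.3(3), although $\mathcal A$ answered no. Hence $M_\beta$ never halts, and every $I_m$ is a no-instance.

However, $k$ does not depend on $m$. For large $m$ we have $f(k)\le(m+1)^{\sqrt D}$, so $\mathcal A$ answers no within its allowance. Then $M_\beta$ halts, a contradiction.

Finally, take $\beta=0$ in Lemma A.3(3), for an arbitrary machine $M$. All pool members have one profile, and all spares have another. Let $\Pi$ consist of these two profiles, and let $U_0$ contain the remaining users, who do not depend on $m$.

If $M$ halts, the instance for a sufficiently large $m$ is a yes-instance. If $M$ never halts, all these instances are no-instances, and every finite set of hires is contained in one of them. Thus the answer to Hiring is yes exactly when $M$ halts. ∎
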